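# A Strong Converse to the Information-Spectrum Formula for Transitive Interference Channels with Concentrated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Lin, Liang, Huang and Bai expressed the vanishing-error capacity region of a general two-user interference channel as a union of rectangles given by spectral inf-mutual information rates. We prove that the same formula holds at every joint average error probability $\varepsilon<1$ for finite-alphabet channels satisfying two conditions. The channel must be *transitive*: the symmetries of each sender act transitively on its input words. It must also be *concentrated*: given the inputs, Lipschitz functions of the output obey a weak law of large numbers. Memory and nonstationarity are allowed, and the strength of the interference is unrestricted. For stationary memoryless channels with finite inputs and transitive letter symmetries, the success probability decays exponentially outside the capacity region, even for arbitrary output alphabets. This covers memoryless finite-field linear fading channels whose receivers know the fading, including those with no known single-letter capacity region, and the Gaussian channel with PSK inputs and i.i.d. uniform-phase fading known at the receivers. The proof converts a code with small success probability into a reliable code of the same length and almost the same rates. Two examples with memory show that neither condition can be omitted from the general theorem.

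## I. Introduction

In an interference channel (IC), two senders share a medium and each addresses its own receiver. For the stationary memoryless IC, Ahlswede [2] described the capacity region by a limiting expression. Using the information-spectrum method of Verdú and Han [3], Ma *et al.* [1] obtained a formula for an arbitrary sequence of transition probabilities. Both results contain only a weak converse. They leave open whether higher rates become possible when a fixed error probability is tolerated. A *strong converse* asserts that they do not.

For the discrete memoryless multiple-access channel, the strong converse is due to Dueck [4] and Ahlswede [5]; see Han and Yagi [6] for recent developments. For the IC, Le, Tan and Motani [7] treated Gaussian channels with strictly very strong interference, and Fong and Tan [8] treated Gaussian channels with strong interference. The closest earlier result is that of Kosut and Kliewer [9, Prop. 15], who proved an exponential strong converse for discrete memoryless channels with strong interference. Each of these results starts from a known single-letter capacity region. Salek and Smith [10] recently sketched a characterization of the memoryless IC with unbounded auxiliary alphabets, again for vanishing error. Strong converses without single-letter formulas have been obtained for quantum channels [11], [12], where there is only one sender.

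Two senders cause a specific difficulty. A code may succeed on half of the message pairs although no large product set consists mostly of such pairs. Expurgation then fails, and conditioning on success destroys the independence required by the formula of [1]. The wringing method of [4], [5] restores approximate independence letter by letter, which does not control $n$-letter information densities.

In this paper, we overcome this difficulty for transitive, concentrated channels. Theorem 1 shows that their $\varepsilon$-capacity region is given by the formula of [1] for every $\varepsilon<1$. It also shows that the rectangles in the formula can be enlarged: the information densities need only reach the rates with probability bounded away from zero. Theorem 2 is the finite-length code conversion behind this result. Theorem 3 gives exponential decay for stationary memoryless channels with transitive letter symmetries. One channel covered is the binary fading IC, whose capacity region in the moderate regime is left open in [13]. We do not settle the strong converse for all discrete memoryless ICs or for the Gaussian IC with fixed gains, and our class neither contains nor is contained in the strong-interference class of [9].

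The proof splits each codebook into clouds. The other receiver can almost identify the cloud, and the interference produced by each cloud is concentrated. We select one pair of clouds and build new codebooks from their images under random symmetries.

Several ingredients are borrowed. The blowing-up method is due to Ahlswede, Gács and Körner [14], and we use it in Marton's form [15]. Transportation inequalities were applied to weak converses for the IC by Polyanskiy and Wu [16]. Splitting a measure into concentrated pieces by means of an entropy functional is an idea of Austin [17]; our Lemma 2 uses a different functional, chosen to make the pieces almost decodable. The new code has the rate-splitting structure of Han and Kobayashi [18], with the non-unique decoding of [19].

Sec. II gives the definitions. Sec. III-A proves the main theorem, Sec. III-B treats memoryless channels, and Sec. III-C gives applications. Sec. IV contains the two counterexamples, and Sec. V concludes.

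Logarithms are natural, $a^+=\max\{a,0\}$, $[M]=\{1,\dots,M\}$, and $D(\cdot\|\cdot)$ is relative entropy. For $k\in\{1,2\}$ we write $\bar k=3-k$. The output law of a channel $V$ with input law $\nu$ is $\nu V$. Distances, isometries and Lipschitz constants refer to the unnormalized Hamming metric, and $F^s$ is the set of words within distance $s$ of a set $F$.

## II. Definitions and Problem Statement

### A. The General IC and Its $\varepsilon$-Capacity Region

The alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y_1,\mathcal Y_2$ are finite unless stated otherwise, and $q=\max\{2,|\mathcal Y_1|,|\mathcal Y_2|\}$. A general IC is a sequence $\mathbf W=\{W^n\}$ of transition probabilities from $\mathcal X_1^n\times\mathcal X_2^n$ to $\mathcal Y_1^n\times\mathcal Y_2^n$, with marginals $W_1^n,W_2^n$. There are no input cost constraints.

An $(n,M_1,M_2)$ code consists, for $k=1,2$, of codewords $\mathbf x_k(m)\in\mathcal X_k^n$ and a partition $\{\mathcal B_k(m)\}$ of $\mathcal Y_k^n$, both indexed by $m\in[M_k]$. Its success probability is
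$$P_c=\frac1{M_1M_2}\sum_{m_1,m_2}W^n\big(\mathcal B_1(m_1)\times\mathcal B_2(m_2)\mid \mathbf x_1(m_1),\mathbf x_2(m_2)\big).$$

**Definition 1.** For $0\le\varepsilon<1$, the region $\mathcal C_\varepsilon(\mathbf W)$ consists of the nonnegative pairs $(R_1,R_2)$ for which some sequence of codes has $\liminf_n P_c\ge1-\varepsilon$ and $\liminf_n\frac1n\log M_k\ge R_k$, $k=1,2$. The capacity region is $\mathcal C(\mathbf W)=\mathcal C_0(\mathbf W)$.

These regions are closed, by the usual diagonal argument. They are also preserved when a rate is decreased to any nonnegative value.

### B. Information Spectra

Let $S_I$ be the set of pairs of input sequences $\mathbf X_k=\{X_k^n\}$ with $X_1^n$ and $X_2^n$ independent for every $n$. For such a pair put
$$\imath_{k,n}=\frac1n\log\frac{P_{Y_k^n|X_k^n}(Y_k^n|X_k^n)}{P_{Y_k^n}(Y_k^n)}.$$

**Definition 2.** For nonnegative $R_1,R_2$ and $\gamma>0$, consider
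$$\liminf_{n\to\infty}\Pr\{\imath_{1,n}\ge R_1-\gamma,\ \imath_{2,n}\ge R_2-\gamma\}.\tag{1}$$
The set $\mathcal R_{\mathbf W}(\mathbf X_1,\mathbf X_2)$ consists of the pairs for which (1) equals one for all $\gamma>0$. The larger set $\mathcal R^*_{\mathbf W}(\mathbf X_1,\mathbf X_2)$ consists of those for which (1) is positive for all $\gamma>0$.

Thus $\mathcal R_{\mathbf W}$ is the rectangle $0\le R_k\le\underline I(\mathbf X_k;\mathbf Y_k)$, $k=1,2$, where $\underline I$ is the spectral inf-mutual information rate. The main theorem of [1] states that every general IC satisfies
$$\mathcal C(\mathbf W)=\bigcup_{(\mathbf X_1,\mathbf X_2)\in S_I}\mathcal R_{\mathbf W}(\mathbf X_1,\mathbf X_2).\tag{2}$$

### C. Transitivity and Concentration

**Definition 3.** A *symmetry of Sender 1* at length $n$ is a triple consisting of a permutation of $\mathcal X_1^n$, an isometry of $\mathcal Y_1^n$ and an isometry of $\mathcal Y_2^n$, all denoted by $g$, such that
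$$W_k^n(g\mathbf y\mid g\mathbf x_1,\mathbf x_2)=W_k^n(\mathbf y\mid\mathbf x_1,\mathbf x_2)\quad\text{for all }k,\mathbf x_1,\mathbf x_2,\mathbf y.\tag{3}$$
Symmetries of Sender 2 act on $\mathbf x_2$ instead. The symmetries of Sender $j$ form a finite group $\Gamma_j$. We call $W^n$ *transitive* if $\Gamma_j$ acts transitively on $\mathcal X_j^n$ for $j=1,2$. We call $\mathbf W$ transitive if every $W^n$ is.

No symmetry between the two users is required.

**Definition 4.** The channel $\mathbf W$ is *concentrated* if $\operatorname{Var}f(Y)=o(n^2)$ for $Y\sim W_k^n(\cdot|\mathbf x_1,\mathbf x_2)$, uniformly over $k$, the inputs, and all 1-Lipschitz functions $f$.

**Definition 5.** A law $P$ on $\mathcal Y^n$ is *$v$-subgaussian* if
$$E_{P'}f-E_Pf\le\sqrt{vD(P'\|P)}$$
for every law $P'\ll P$ and every 1-Lipschitz $f$.

## III. The $\varepsilon$-Capacity Region of a Transitive IC

### A. The Main Theorem

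**Theorem 1.** *Let $\mathbf W$ be a transitive, concentrated IC with finite alphabets. For every $0\le\varepsilon<1$,*
$$\mathcal C_\varepsilon(\mathbf W)=\bigcup_{(\mathbf X_1,\mathbf X_2)\in S_I}\mathcal R_{\mathbf W}(\mathbf X_1,\mathbf X_2)=\bigcup_{(\mathbf X_1,\mathbf X_2)\in S_I}\mathcal R^*_{\mathbf W}(\mathbf X_1,\mathbf X_2).$$

We derive this from a statement about a single blocklength.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $W^n$ be transitive, and let every $W_k^n(\cdot|\mathbf x_1,\mathbf x_2)$ be $v$-subgaussian. Suppose that an $(n,M_1,M_2)$ code has $P_c\ge p>0$. For $0<\delta<1$ and $0<\eta\le1/2$ put*
$$\Lambda=\log\frac1{p\delta\eta},\qquad L=\eta n\log q+\Lambda+\sqrt{\frac{v\Lambda}{\eta}}\,\log\frac q\eta.\tag{4}$$
*Then there is an $(n,M_1',M_2')$ code with $P_c\ge1-\delta$ and $\log M_k'\ge\log M_k-cL$ for $k=1,2$.*

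The proofs use four lemmas. The first collects standard facts about concentration; see [15], [20].

**Lemma 1.**

*(a) If $P$ is $v$-subgaussian and $P(F)\ge\alpha$ with $0<\alpha<1$, then $P(F^s)\ge1-\alpha$ for $s=2\sqrt{v\log(1/\alpha)}$.*

*(b) A product law on $\mathcal Y^n$ is $(n/2)$-subgaussian.*

*(c) If $\mathbf W$ is concentrated, there is a sequence $v_n=o(n^2)$ such that every $W_k^n(\cdot|\mathbf x_1,\mathbf x_2)$ is $v_n$-subgaussian.*

*Proof.* (a) Let $f$ be the distance to $F$. Definition 5, applied to $-f$ and $P'=P(\cdot|F)$, gives $E_Pf\le s/2$. If $P\{f>s\}>\alpha$, applying it to $f$ and $P(\cdot|f>s)$ gives $E_P[f\mid f>s]\le s$, which is impossible.

For the other parts, suppose that $\log E_Pe^{t(f-E_Pf)}\le bt^2$ for all $t>0$. The variational formula for relative entropy gives $E_{P'}f-E_Pf\le D(P'\|P)/t+bt$. Minimizing over $t$ yields the inequality of Definition 5 with $v=4b$.

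(b) The bounded differences inequality gives $b=n/8$.

(c) Put $h=(f-E_Pf)/n$. Then $|h|\le1$ and $E_Ph^2\le\xi_n$, for a sequence $0<\xi_n<1$ tending to zero that depends only on the channel. With $t_n=\frac12\log(1/\xi_n)$,
$$\log E_Pe^{th}\le\min\{t,\ \xi_nt^2e^t/2\}\le t^2\max\{1/t_n,\sqrt{\xi_n}\},$$
as one sees by considering $t\ge t_n$ and $t<t_n$. Hence we may take $b=n^2\max\{1/t_n,\sqrt{\xi_n}\}=o(n^2)$. ∎

The next lemma produces the clouds. Its perturbation step appears in [21], and its last step is a discrete analogue of the argument of Otto and Villani [22].

**Lemma 2.** *Let $V$ be a channel from a finite set to $\mathcal Y^n$, where $|\mathcal Y|\le q$, and let every $V(\cdot|m)$ be $v$-subgaussian. For every input law $\mu$ and every $0<\eta\le1/2$ there is a finite mixture $\mu=\sum_u\pi(u)\nu_u$ such that:*

*(a) if $(U,S,T)$ has law $\pi(u)\nu_u(m)V(t|m)$, then*
$$I(U;S)\le2n\log q,\qquad I(U;S)-I(U;T)\le2\eta n\log q;$$

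*(b) every $\nu_uV$ is $(v/\eta)$-subgaussian.*

*Proof.* Put $\Psi(\nu)=(1-\eta)H(\nu)-H(\nu V)$. Choose a finite mixture representing $\mu$, with positive weights, that maximizes $\sum_u\pi(u)\Psi(\nu_u)$. It exists because the convex hull of the graph of $\Psi$ is compact. Comparison with the trivial mixture gives
$$0\le\sum_u\pi(u)\Psi(\nu_u)-\Psi(\mu)=I(U;T)-(1-\eta)I(U;S).$$
Since $I(U;T)\le n\log q$, part (a) follows.

Fix $u$, and write $\nu=\nu_u$ and $\tau=\nu V$. Let $\nu'\ll\nu$. For small $\alpha>0$ there is a law $\nu''$ with $\nu=\alpha\nu'+(1-\alpha)\nu''$. Splitting $\nu$ in this way cannot increase the maximum, so
$$\alpha D(\nu'V\|\tau)+(1-\alpha)D(\nu''V\|\tau)\le(1-\eta)\big[\alpha D(\nu'\|\nu)+(1-\alpha)D(\nu''\|\nu)\big].$$
We have $D(\nu''\|\nu)=O(\alpha^2)$. Dividing by $\alpha$ and letting $\alpha\to0$ gives
$$D(\nu'V\|\tau)\le(1-\eta)D(\nu'\|\nu).\tag{5}$$

Now let $\tau_0\ll\tau$, and let $f$ be 1-Lipschitz. Given $\tau_i\ll\tau$, define the joint law
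$$Q_i(m,t)=\nu(m)V(t|m)\frac{\tau_i(t)}{\tau(t)}.$$
Its second marginal is $\tau_i$. Call its first marginal $\lambda_i$, and set $\tau_{i+1}=\lambda_iV$. Put
$$d_i=D(\tau_i\|\tau),\qquad \Delta_i=\sum_m\lambda_i(m)D\big(Q_i(\cdot|m)\,\|\,V(\cdot|m)\big).$$
The relative entropy of $Q_i$ with respect to $\nu(m)V(t|m)$ equals $d_i$. The chain rule therefore gives $d_i=D(\lambda_i\|\nu)+\Delta_i$, and (5) gives $d_{i+1}\le(1-\eta)(d_i-\Delta_i)$. Consequently $\tau_i\to\tau$ and, by telescoping,
$$\sum_{i\ge0}(1-\eta)^{-i}\Delta_i\le d_0.$$
Applying Definition 5 to each $V(\cdot|m)$ and using Jensen's inequality, we get $E_{\tau_i}f-E_{\tau_{i+1}}f\le\sqrt{v\Delta_i}$. By the Cauchy–Schwarz inequality,
$$E_{\tau_0}f-E_\tau f\le\sum_{i\ge0}\sqrt{v\Delta_i}\le\Big(vd_0\sum_{i\ge0}(1-\eta)^i\Big)^{1/2}=\sqrt{vd_0/\eta}.$$
This proves (b). ∎

We need some notation for the remaining two lemmas. Fix codewords $\mathbf x_k(m)$, $m\in[M_k]$, and laws $\lambda=(\lambda_1,\lambda_2)$ on the two message sets. For $A\subseteq\{1,2\}$, let $O^\lambda_{k,A}$ be the law of $Y_k^n$ when the inputs are independent and chosen as follows:

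- if $j\in A$, the input of Sender $j$ is uniform on $\mathcal X_j^n$;
- if $j\notin A$, it is $\mathbf x_j(m_j)$ with $m_j\sim\lambda_j$.

For real numbers $r_1,r_2$ put
$$\theta_{k,A}=\frac1{M_k}\exp\big(r_k\mathbf 1\{k\notin A\}-r_{\bar k}\mathbf 1\{\bar k\in A\}\big).$$
We seek test sets $E_k(m)\subseteq\mathcal Y_k^n$ and a number $K>0$ such that, for all $k$ and $A$,
$$\sum_{m_1,m_2}\lambda_1(m_1)\lambda_2(m_2)\,W_k^n\big(E_k(m_k)\mid\mathbf x_1(m_1),\mathbf x_2(m_2)\big)\ge1-\frac\delta4,\tag{6}$$
$$\sum_m\lambda_k(m)\,O^\lambda_{k,A}\big(E_k(m)\big)\le K\theta_{k,A}.\tag{7}$$

**Lemma 3.** *Under the hypotheses of Theorem 2, there are $\lambda_k$, $r_k$, $E_k(\cdot)$ and $K$ satisfying (6) and (7), with $\log K\le c'L$ for an absolute constant $c'$.*

*Proof.* Whenever an object is defined for Receiver 1, the corresponding object for Receiver 2 is obtained by exchanging the indices.

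**Successful pairs.** Let $G$ be the set of message pairs whose conditional success probability is at least $p/2$. Then $|G|\ge pM_1M_2/2$. Let $Q$ be uniform on $G$, with marginals $\mu_1,\mu_2$. We have
$$Q(m_1,m_2)\le\frac2{pM_1M_2},\qquad\mu_k(m)\le\frac2{pM_k}.\tag{8}$$
Put $s_0=2\sqrt{v\log(4/p)}$. By Lemma 1(a), every $(m_1,m_2)\in G$ satisfies
$$W_k^n\big(\mathcal B_k(m_k)^{s_0}\mid\mathbf x_1(m_1),\mathbf x_2(m_2)\big)\ge3/4,\qquad k=1,2.\tag{9}$$

**Clouds.** Fix a word $\mathbf x_1^\circ\in\mathcal X_1^n$ and set $V_2(\cdot|m_2)=W_1^n(\cdot|\mathbf x_1^\circ,\mathbf x_2(m_2))$. By transitivity, choose $\phi_{m_1}\in\Gamma_1$ with $\phi_{m_1}\mathbf x_1^\circ=\mathbf x_1(m_1)$. For every $F\subseteq\mathcal Y_1^n$,
$$W_1^n\big(\phi_{m_1}F\mid\mathbf x_1(m_1),\mathbf x_2(m_2)\big)=V_2(F|m_2).\tag{10}$$
Apply Lemma 2 to $(\mu_k,V_k)$, obtaining $\mu_k=\sum_u\pi_k(u)\nu_{k,u}$. Define
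$$\rho_k(m,u)=\frac{\nu_{k,u}(m)}{\mu_k(m)},\qquad\sigma_k(t,u)=\frac{(\nu_{k,u}V_k)(t)}{(\mu_kV_k)(t)},$$
with $0/0=0$. For every $t$,
$$\sum_u\pi_k(u)\sigma_k(t,u)\le1.\tag{11}$$

Under the joint law in Lemma 2(a), $E\log\rho_k=I(U;S)$ and $E\log\sigma_k=I(U;T)$. Direct summation gives $E[1/\rho_k]\le1$ and $E[\sigma_k/\rho_k]\le1$. Since $(\log x)^+\le x$, it follows that
$$E\big(\log(\rho_k/\sigma_k)\big)^+\le2\eta n\log q+1,\qquad E|\log\rho_k|\le2n\log q+2.\tag{12}$$
Put $a=32(2\eta n\log q+1)$ and $b=16(n\log q+1)$. Call $(m,u)$ *regular* for Sender $k$ if
$$\mu_k(m)\ge\frac1{8M_k},\qquad|\log\rho_k(m,u)|\le b,\qquad V_k\big(\{t:\sigma_k(t,u)\ge e^{-a}\rho_k(m,u)\}\mid m\big)\ge\frac34.\tag{13}$$
Each condition fails with probability at most $1/8$ under $\pi_k(u)\nu_{k,u}(m)$. For the first, sum over $m$. For the second, use (12) and Markov's inequality. For the third, (12) gives $\Pr\{\sigma_k<e^{-a}\rho_k\}\le1/32$, and we apply Markov's inequality once more.

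Draw $(m_1,m_2)\sim Q$, and then draw $u_1,u_2$ independently with conditional laws $\pi_k(u)\rho_k(m_k,u)$. Both pairs $(m_k,u_k)$ are regular with probability at least $1/4$. Since $b/a\le1/(4\eta)$, at most $1/\eta$ half-open intervals of length $a$ cover $[-b,b]$. Hence there are $r_1,r_2$ such that, with
$$\mathcal L_k=\{(m,u)\text{ regular for Sender }k:\ r_k\le\log\rho_k(m,u)<r_k+a\},$$
the event
$$\mathcal G=\{(m_1,m_2)\in G,\ (m_1,u_1)\in\mathcal L_1,\ (m_2,u_2)\in\mathcal L_2\}$$
has probability at least $\eta^2/4$.

On $\mathcal G$, (8) and (13) give $Q(m_1,m_2)\le(128/p)\mu_1(m_1)\mu_2(m_2)$. Let $w(u_1,u_2)$ be the $\nu_{1,u_1}\times\nu_{2,u_2}$ measure of the section of $\mathcal G$ at $(u_1,u_2)$, and put $\omega=p\eta^2/1024$. We conclude that $E_{\pi_1\times\pi_2}w\ge2\omega$. As $w\le1$,
$$(\pi_1\times\pi_2)\{w\ge\omega\}\ge\omega.\tag{14}$$

**Test sets.** Put $s_1=2\sqrt{(v/\eta)\log(8/(\omega\delta))}$ and define
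$$F_1(m_1,u_2)=\mathcal B_1(m_1)^{s_0}\cap\phi_{m_1}\{t:\sigma_2(t,u_2)\ge e^{r_2-a}\},\qquad E_1(m_1,u_2)=F_1(m_1,u_2)^{s_1}.$$
By (9), (10) and (13), on $\mathcal G$ we have
$$W_1^n\big(F_1(m_1,u_2)\mid\mathbf x_1(m_1),\mathbf x_2(m_2)\big)\ge1/2.\tag{15}$$

Let $B(s)$ be the size of a Hamming ball of radius $s$ in $[q]^n$, and put $\beta=B(s_0)B(s_1)$. The decoding sets are disjoint, so a given word belongs to $\mathcal B_1(m_1)^{s_0}$ for at most $B(s_0)$ messages $m_1$. For each such message, (11) shows that the word belongs to $F_1(m_1,u_2)$ for a set of $u_2$ of $\pi_2$-measure at most $e^{a-r_2}$. Summing over a ball of radius $s_1$ gives, for every $\mathbf y$,
$$\sum_{m_1}\mathbf 1\{\mathbf y\in E_1(m_1,u_2)\}\le\beta\quad\text{for each }u_2,\tag{16}$$
$$\sum_{m_1,u_2}\pi_2(u_2)\mathbf 1\{\mathbf y\in E_1(m_1,u_2)\}\le\beta e^{a-r_2}.\tag{17}$$

**Selection of two clouds.** Write $O^{u_1,u_2}_{k,A}$ for $O^\lambda_{k,A}$ with $\lambda=(\nu_{1,u_1},\nu_{2,u_2})$. This law does not depend on $u_j$ when $j\in A$. Define
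$$z_{1,A}(u_1,u_2)=\sum_{m:\,(m,u_1)\in\mathcal L_1}\nu_{1,u_1}(m)\,O^{u_1,u_2}_{1,A}\big(E_1(m,u_2)\big).$$
We claim that
$$E_{\pi_1\times\pi_2}z_{k,A}\le K_0\theta_{k,A},\qquad K_0=2\beta e^{2a}/p.\tag{18}$$
Take $k=1$. If $1\in A$, average first over $u_1$; the weight of each $m$ is then at most $\mu_1(m)\le2/(pM_1)$. If $1\notin A$, fix $u_1$ and use $\nu_{1,u_1}(m)\le2e^{r_1+a}/(pM_1)$ on $\mathcal L_1$. In either case it remains to bound $\sum_mO^{u_1,u_2}_{1,A}(E_1(m,u_2))$. By (16), this sum is at most $\beta$. If $2\in A$, the output law does not depend on $u_2$, so (17) bounds the $\pi_2$-average of the sum by $\beta e^{a-r_2}$. This proves (18).

The sum of the eight variables $z_{k,A}/(K_0\theta_{k,A})$ therefore exceeds $16/\omega$ with probability at most $\omega/2$. By (14), we can fix $(u_1,u_2)$ such that
$$w(u_1,u_2)\ge\omega,\qquad z_{k,A}(u_1,u_2)\le\frac{16K_0}{\omega}\theta_{k,A}\quad\text{for all }k,A.\tag{19}$$
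From now on we suppress $u_1$ and $u_2$, writing $\nu_k$, $F_k(m)$ and $E_k(m)$.

**A product set on which the tests succeed.** Let $\mathcal K_1$ consist of the $m_1$ for which $\mathcal G$ holds for a set of $m_2$ of $\nu_2$-measure at least $\omega/2$, and define $\mathcal K_2$ likewise. Since $w\ge\omega$, we have $\nu_k(\mathcal K_k)\ge\omega/2$. Put $\lambda_k=\nu_k(\cdot|\mathcal K_k)$, so that $\lambda_k\le(2/\omega)\nu_k$.

Fix $m_1\in\mathcal K_1$. By (10), the law
$$\sum_{m_2}\nu_2(m_2)W_1^n\big(\cdot\mid\mathbf x_1(m_1),\mathbf x_2(m_2)\big)$$
is an isometric image of $\nu_2V_2$. It is therefore $(v/\eta)$-subgaussian by Lemma 2(b). By (15), it gives mass at least $\omega/4$ to $F_1(m_1)$. Lemma 1(a) shows that it gives mass at most $\omega\delta/8$ to the complement of $E_1(m_1)$. When $\nu_2$ is replaced by $\lambda_2$, this mass is at most $\delta/4$. This proves (6).

Every $m\in\mathcal K_k$ has $(m,u_k)\in\mathcal L_k$. The left side of (7) contains at most three factors $\lambda_j$, so it is at most $(2/\omega)^3z_{k,A}$. By (19), inequality (7) holds with
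$$K=\frac{128K_0}{\omega^4}=\frac{256\,\beta e^{2a}}{p\,\omega^4}.$$

**The size of $K$.** For $0<x\le1$ we have $B(s)\le x^{-s}(1+qx)^n$. Taking $x=\eta/q$ gives
$$\log\beta\le2\eta n+(s_0+s_1)\log(q/\eta).$$
Since $\Lambda\ge\log2$, we also have $\log(1/\omega)=O(\Lambda)$, $s_0+s_1=O(\sqrt{v\Lambda/\eta})$ and $a=O(\eta n\log q+\Lambda)$, all with absolute constants. Hence $\log K\le c'L$. ∎

**Lemma 4.** *Let $W^n$ be transitive. If (6) and (7) hold, there is an $(n,M_1',M_2')$ code with $P_c\ge1-\delta$ and $M_k'\ge\delta M_k/(32K)$, $k=1,2$.*

*Proof.* Put
$$M_k^*=\frac{\delta M_k}{32K},\qquad N_k=\big\lceil\min\{e^{r_k},M_k^*\}\big\rceil,\qquad J_k=\lceil M_k^*/N_k\rceil.$$
Then $M_k'=N_kJ_k\ge M_k^*$, and
$$N_k-1\le e^{r_k},\qquad(N_k-1)J_k\le2M_k^*,\qquad J_k-1\le M_k^*e^{-r_k}.\tag{20}$$
The second inequality uses $N_k-1\le M_k^*$. For the third, note that $J_k>1$ implies $M_k^*>N_k$, and hence $N_k\ge e^{r_k}$.

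**Codebook generation.** For $i\in[N_k]$, draw $g_k(i)$ uniformly from $\Gamma_k$. For $(i,j)\in[N_k]\times[J_k]$, draw $m_k(i,j)\sim\lambda_k$. All choices are independent.

**Encoding.** Sender $k$ transmits message $(i,j)$ as $g_k(i)\mathbf x_k(m_k(i,j))$.

**Decoding.** Receiver 1 accepts a triple $(i,j,i')\in[N_1]\times[J_1]\times[N_2]$ if
$$g_2(i')^{-1}g_1(i)^{-1}\mathbf y_1\in E_1\big(m_1(i,j)\big).\tag{21}$$
If exactly one pair $(i,j)$ occurs among the accepted triples, it outputs that pair. Otherwise it outputs an arbitrary message, and we count an error. Receiver 2 acts in the same way.

**Error analysis.** We may assume that both messages are $(1,1)$. Given the codebooks, two applications of (3) show that the word on the left of (21) has law
$$W_1^n\Big(\cdot\ \Big|\ g_1(i)^{-1}g_1(1)\,\mathbf x_1(m_1(1,1)),\ \ g_2(i')^{-1}g_2(1)\,\mathbf x_2(m_2(1,1))\Big).\tag{22}$$
By (6), the triple $(1,1,1)$ is rejected with probability at most $\delta/4$.

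Consider a triple with $(i,j)\ne(1,1)$. Define its type $A$ by requiring that $1\in A$ exactly when $i\ne1$, and $2\in A$ exactly when $i'\ne1$. A uniform element of a transitive group sends every word to a uniform word. Hence the average of (22) over the codebooks is $O^\lambda_{1,A}$. Moreover, $m_1(i,j)$ is independent of the word on the left of (21). By (7), the triple is accepted with probability at most $K\theta_{1,A}$.

By (20), there are at most $2M_1^*/(M_1\theta_{1,A})$ such triples of type $A$. Summing over the four types, some wrong triple is accepted with probability at most $8KM_1^*/M_1=\delta/4$. Each receiver thus errs with probability at most $\delta/2$ on average over the codebooks. Some realization of the codebooks has $P_c\ge1-\delta$. ∎

We can now prove the two theorems.

*Proof of Theorem 2.* Lemmas 3 and 4 give a code with $P_c\ge1-\delta$ and
$$\log M_k-\log M_k'\le c'L+\log(32/\delta)\le(c'+6)L.\qquad∎$$

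*Proof of Theorem 1.*

1) Let $(R_1,R_2)\in\mathcal C_\varepsilon(\mathbf W)$. The corresponding codes have $P_c\ge p=(1-\varepsilon)/2$ for all large $n$. Take $v_n$ from Lemma 1(c), and apply Theorem 2 for large $n$ with
$$\delta=\eta=\eta_n=\max\{\sqrt{v_n}/n,\ n^{-1/2}\}\longrightarrow0.$$
Then $\Lambda=O(\log(1/\eta_n))=O(\log n)$ and $v_n/\eta_n\le n^2\eta_n$. Therefore
$$L=O\big(n\eta_n+\log n+n\sqrt{\eta_n}\log^{3/2}(1/\eta_n)\big)=o(n).$$
The new codes have $P_c\to1$ and lose nothing in asymptotic rate. Thus $\mathcal C_\varepsilon(\mathbf W)=\mathcal C(\mathbf W)$, and (2) gives the first equality.

2) Since $\mathcal R_{\mathbf W}\subseteq\mathcal R^*_{\mathbf W}$, it remains to show that every $(R_1,R_2)\in\mathcal R^*_{\mathbf W}(\mathbf X_1,\mathbf X_2)$ lies in $\mathcal C(\mathbf W)$. We use the threshold code of [1, Lemma 1]. Fix $\gamma>0$, and draw $M_k=\lceil e^{n(R_k-2\gamma)}\rceil$ independent codewords from $P_{X_k^n}$. Receiver $k$ looks for a unique message whose codeword has normalized information density at least $R_k-\gamma$ with the output.

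A wrong codeword passes this test with probability at most $e^{-n(R_k-\gamma)}$. Hence some code satisfies
$$P_c\ge\Pr\{\imath_{1,n}\ge R_1-\gamma,\ \imath_{2,n}\ge R_2-\gamma\}-2e^{-n\gamma}.$$
The right side has a positive limit inferior. By part 1), $((R_1-2\gamma)^+,(R_2-2\gamma)^+)\in\mathcal C(\mathbf W)$. Let $\gamma\to0$ and use the closedness of $\mathcal C(\mathbf W)$. ∎

### B. Stationary Memoryless Channels

In this subsection $W^n$ is the $n$-fold product of a channel $W$ with finite inputs. The output alphabets may be arbitrary measurable spaces. Call $W$ *letter-transitive* if, for each sender $j$, a finite group acts transitively on $\mathcal X_j$ and measurably on both output alphabets, and the one-letter form of (3) holds. For Sender 1 this reads
$$W_k(gF|gx_1,x_2)=W_k(F|x_1,x_2)$$
for all measurable $F$. When the outputs are finite, coordinatewise action makes every $W^n$ transitive.

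For finite alphabets we use Ahlswede's formula [2]: $\mathcal C(\mathbf W)$ is the closure of the set of nonnegative pairs such that
$$R_k\le\tfrac1nI(X_k^n;Y_k^n),\qquad k=1,2,\tag{23}$$
for some $n$ and some independent $X_1^n,X_2^n$.

**Theorem 3.** *Let $\mathbf W$ be stationary, memoryless and letter-transitive, with finite input alphabets.*

*(a) Suppose that the outputs are finite, and put $\varphi(\kappa)=\kappa^{1/3}\log^{2/3}(1/\kappa)$. There is a constant $c_q$, depending only on $q$, such that every $(n,M_1,M_2)$ code with $n\ge2$ and $\kappa=\frac1n\log(n/P_c)\le1/e$ satisfies*
$$\Big(\big(\tfrac1n\log M_1-c_q\varphi(\kappa)\big)^+,\ \big(\tfrac1n\log M_2-c_q\varphi(\kappa)\big)^+\Big)\in\mathcal C(\mathbf W).$$
*In particular, the rate pair of a code with $P_c\ge1/n$ is within $O(n^{-1/3}\log n)$ of $\mathcal C(\mathbf W)$.*

*(b) For arbitrary output alphabets and every nonnegative pair $(R_1,R_2)\notin\mathcal C(\mathbf W)$, there is $\alpha>0$ such that, for all large $n$, every code with $M_k\ge e^{nR_k}$, $k=1,2$, has $P_c\le e^{-n\alpha}$.*

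*Proof.* (a) Apply Theorem 2 with $p=P_c$, $v=n/2$, $\delta=1/n$ and $\eta=\varphi(\kappa)/2$. On $(0,1/e]$ we have $\kappa^{1/3}\le\varphi(\kappa)\le1$, so this $\eta$ is admissible and $\log(1/\eta)=O(\log(1/\kappa))$. Since $n\kappa\ge\log n$, we get $\Lambda=O(n\kappa)$. With constants depending only on $q$,
$$L=O\big(n\eta+n\kappa+n\sqrt{\kappa/\eta}\,\log(1/\kappa)\big)=O(n\varphi(\kappa)).$$
At most $q^n$ decoding sets of each receiver are nonempty, and the new code has $P_c\ge1/2$. Thus $M_k'\le2q^n$. For the inputs induced by this code, Fano's inequality gives
$$I(X_k^n;Y_k^n)\ge(1-1/n)\log M_k'-\log2\ge\log M_k'-\log(4q).$$
The assertion follows from (23).

(b) Suppose first that the outputs are finite. Choose $\gamma>0$ with $((R_1-\gamma)^+,(R_2-\gamma)^+)\notin\mathcal C(\mathbf W)$. By (a), either $\kappa>1/e$ or $c_q\varphi(\kappa)>\gamma$. Hence $\kappa\ge\kappa_0$ for some $\kappa_0>0$ independent of the code, and $P_c\le ne^{-n\kappa_0}$.

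For arbitrary outputs, we place $W$ between a degraded and an upgraded finite channel, in the spirit of [23]. First replace $W$ by the product of its marginals. This preserves $\mathcal C(\mathbf W)$. For each message pair, the new success probability is at least the square of the old one, and by Jensen's inequality the same holds for $P_c$. It therefore suffices to treat conditionally independent outputs. We may also allow independently randomized decoders. Indeed, $P_c$ is linear in each decoder, so they can be made deterministic one at a time without loss.

Write $x=(x_1,x_2)$ and $N=|\mathcal X_1||\mathcal X_2|$; the case $N=1$ is trivial. Fix $k$ and define
$$\psi=\frac1N\sum_xW_k(\cdot|x),\qquad w_x=\frac1N\frac{dW_k(\cdot|x)}{d\psi}.$$
For $\psi$-almost every $y$, $w(y)$ is a probability vector. Let $P_\ell(z|y)$ be the law of the empirical distribution $z$ of $\ell$ independent samples from $w(y)$. Define two channels with a common finite output alphabet by
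$$W_k^-(z|x)=N\int w_x(y)P_\ell(z|y)\,\psi(dy),\qquad W_k^+(z|x)=Nz_x\int P_\ell(z|y)\,\psi(dy).$$
The identity $\sum_zz_xP_\ell(z|y)=w_x(y)$ shows that $W_k^+$ is a channel. It also shows that $W_k^+$, followed by the kernel proportional to $P_\ell(z|y)\psi(dy)$, equals $W_k$. Furthermore, $W_k$ followed by $P_\ell$ equals $W_k^-$.

Let $\mathbf W^\pm$ be the memoryless ICs with these marginals and conditionally independent outputs. Then $\mathcal C(\mathbf W^-)\subseteq\mathcal C(\mathbf W)$, and every code for $\mathbf W$ gives a code for $\mathbf W^+$ with at least the same success probability.

A letter symmetry $g$ preserves $\psi$ and satisfies $w_{gx}(gy)=w_x(y)$ almost everywhere. Let it act on $z$ by $(gz)_{gx}=z_x$. Then $W_k^+(gz|gx)=W_k^+(z|x)$, so $\mathbf W^+$ is letter-transitive. It remains to show that $(R_1,R_2)\notin\mathcal C(\mathbf W^+)$ for large $\ell$.

Given $y$, the variance of $z_x$ is at most $1/(4\ell)$. The total variation distance between $W_k^+(\cdot|x)$ and $W_k^-(\cdot|x)$ is therefore at most $\xi=N/(4\sqrt\ell)$. By [24], if $X$ takes $N$ values and two laws of $(X,Z)$ on finite sets are within total variation $\xi\le1/2$, their values of $H(X|Z)$ differ by at most
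$$\Delta=\xi\log N+h_b(\xi),$$
where $h_b$ is the binary entropy. Thus, for every one-letter input law, the mutual informations across $W_k^+$ and $W_k^-$ differ by at most $\Delta$.

In an $n$-letter experiment, replace $W_k^+$ by $W_k^-$ one coordinate at a time. Let $X_t$ be the input pair at the coordinate being replaced, $Z_t$ its output, and $Z_{\setminus t}$ the other outputs of Receiver $k$. Memorylessness gives
$$I(X_k^n;Z^n)=I(X_k^n;Z_{\setminus t})+I(X_t;Z_t|Z_{\setminus t})-I(X_t;Z_t|Z_{\setminus t},X_k^n).$$
The first term is unchanged by the replacement. Each of the others is an average of one-letter mutual informations, and changes by at most $\Delta$. The total change is at most $2n\Delta$.

By (23), $(R_1,R_2)\in\mathcal C(\mathbf W^+)$ would imply
$$((R_1-2\Delta)^+,(R_2-2\Delta)^+)\in\mathcal C(\mathbf W^-)\subseteq\mathcal C(\mathbf W).$$
This fails for large $\ell$, because $\Delta\to0$ and $\mathcal C(\mathbf W)$ is closed. Fix such an $\ell$ and apply the finite-output case to $\mathbf W^+$. ∎

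**Remark.** By [9, Theorem 5], an exponential strong converse implies the weak edge removal property. For the channels of Theorem 3, a helper that sees both messages and sends $o(n)$ bits to the encoders therefore cannot enlarge the capacity region.

### C. Examples

*1) Linear channels with fading and intersymbol interference.* Let the inputs and the noise take values in finite abelian groups, and let
$$Y_{k,t}=\Big(H_{k,t},\ \sum_{j=1}^2\sum_{l=0}^{t-1}A_{kjl}(H_{k,t})X_{j,t-l}+Z_{k,t}\Big).\tag{24}$$
Here each $A_{kjl}(h)$ is a homomorphism, and the finite-valued processes $(H_{k,t},Z_{k,t})$ are independent of the inputs. Adding a fixed word to one input permutes each output coordinate. Hence the channel is transitive.

For fixed inputs, $Y_k^n$ is an isometric image of $(H_k^n,Z_k^n)$. If this process has independent letters, not necessarily identically distributed, the channel is concentrated by the Efron–Stein inequality.

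The same holds if the process is any stationary coding of an i.i.d. process. To see this, approximate the coding by one with a window of length $d$ that errs with probability at most $\xi$ per letter. A 1-Lipschitz function changes by at most $n\sqrt\xi$ in $L^2$, and its variance under the approximation is $O(d^2n)$. Let $n\to\infty$ and then $\xi\to0$. Theorem 1 thus applies in all these cases.

*2) The binary fading IC.* A memoryless case of (24) is
$$Y_k=(H_{k1},H_{k2},\ H_{k1}X_1\oplus H_{k2}X_2),$$
with independent Bernoulli gains of mean $p_d$ on the direct links and $p_c$ on the cross links. The capacity region for $p_d/(1+p_d)<p_c<p_d$ is left open in [13]. Theorem 3 gives an exponential strong converse for the whole region and for all $p_d,p_c$. It applies equally to memoryless multilevel and vector versions, with any additive noise.

*3) The Gaussian IC with PSK and phase fading.* Let $X_j$ range over the $d_j$th roots of unity, and let
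$$Y_k=(H_{k1},H_{k2},\ H_{k1}X_1+H_{k2}X_2+Z_k).$$
The gains and the Gaussian noise are i.i.d. in time, independent of each other and of the inputs. The magnitudes of the gains have any joint law. Their phases are independent, uniform, and independent of the magnitudes. Multiplying $X_j$ by a $d_j$th root of unity is compensated by dividing $H_{kj}$ by that root. The channel is therefore letter-transitive, and Theorem 3(b) holds at all signal and interference levels.

## IV. Channels without a Strong Converse

Neither hypothesis of Theorem 1 can be deleted. In each example below, tolerating error probability $1/2$ at least doubles the sum rate.

### A. Concentration without Transitivity

Let all alphabets be $\mathbb F_2$. Put $\mathbf y_k=\mathbf x_k$ for both $k$ if $\langle\mathbf x_1,\mathbf x_2\rangle=0$, and put $\mathbf y_1=\mathbf y_2=\mathbf 0$ otherwise. This channel is deterministic, hence concentrated. Uncoded transmission shows that $(\log2,\log2)\in\mathcal C_{1/2}(\mathbf W)$.

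For any code, the messages with $\mathbf x_k(m)\in\mathcal B_k(m)$ have distinct codewords. Let $\mathcal S_k$ be the set of these codewords. At most one message pair with inner product one is decoded correctly. Every other successful pair corresponds to an orthogonal pair in $\mathcal S_1\times\mathcal S_2$. The matrix $((-1)^{\langle\mathbf x_1,\mathbf x_2\rangle})$ has operator norm $2^{n/2}$, so
$$P_cM_1M_2\le1+\tfrac12M_1M_2+\tfrac12\sqrt{2^nM_1M_2}.$$
Thus $R_1+R_2\le\log2$ on $\mathcal C(\mathbf W)$.

### B. Transitivity with an Ergodic State

Let $H_0$ be a uniform bit and $H_t=H_0+t\pmod2$. This state process is stationary and ergodic. With binary inputs, put
$$Y_{1,t}=\big(H_t,\ H_t(X_{1,t}\oplus X_{2,t})\big),\qquad Y_{2,t}=\big(1-H_t,\ (1-H_t)(X_{1,t}\oplus X_{2,t})\big).$$
This channel has the form (24), so it is transitive.

Since $W_1^n=W_2^n$, Receiver 1 can decode both messages of any reliable code. Its output takes at most $2\cdot2^{\lceil n/2\rceil}$ values. Hence $R_1+R_2\le\frac12\log2$ on $\mathcal C(\mathbf W)$.

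On the other hand, let Sender 1 use the odd positions and Sender 2 the even positions, each sending zeros elsewhere. Both messages are received when $H_0=0$. Thus $(\frac12\log2,\frac12\log2)\in\mathcal C_{1/2}(\mathbf W)$. In particular, concentration cannot be replaced by ergodicity of the state.

## V. Conclusions

For transitive, concentrated two-user interference channels with finite alphabets, the information-spectrum formula of [1] remains exact at every joint error probability below one. For stationary memoryless channels with finite inputs and transitive letter symmetries, the success probability decays exponentially outside the capacity region. Neither result requires the region to be evaluated.

The counterexamples of Sec. IV both have memory, so they do not decide whether transitivity can be removed for memoryless channels. We also do not know whether the term $n^{-1/3}\log n$ in Theorem 3 can be reduced to order $n^{-1/2}$.
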